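\documentclass[onecolumn,amsmath,amssymb,prl]{revtex4-2}
\usepackage{amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\epsilon}
\newcommand{\thv}{\bm\theta}
\newcommand{\uv}{\bm u}
\newcommand{\zv}{\bm z}
\newcommand{\Fv}{\bm F}
\newcommand{\sT}{\mathsf T}
\newcommand{\sS}{\mathsf S}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{A sharp dimension law for the dynamical coarse-graining of deep-network training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coarse-graining aims to predict and control neural-network training with few variables. We determine how many are needed when a deep nonlinear network is trained on $N\ge2$ data sources, mixed according to an arbitrary schedule. For analytic activations and weights with bounded absolute row and column sums,
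\[
r=N^{(1+o(1))\ln(1/\eps)/\ln\ln(1/\eps)}
\]
variables predict training to accuracy $\eps$ over any fixed horizon, whatever the width, the input dimension and the number of samples. They obey a closed bilinear equation that is the same for all such networks. We then prove a matching lower bound for two or more hidden layers, for every nonpolynomial analytic activation and every set of $N$ distinct inputs with nonzero targets. Thus $P^{o(1)}$ variables predict a network with $P$ parameters to any inverse-polynomial accuracy, while the polylogarithmic compression known for one hidden layer fails at greater depth. For ReLU, gate crossings force a power of $1/\eps$.
\end{abstract}

\maketitle

A trained network may have billions of parameters, yet only a few of its properties are ever monitored. Wang, Li, Duan and Wang~\cite{Source} asked whether these observables follow closed laws on a much smaller state space, in which training could be predicted and controlled. They characterized exact closure and found a five-moment law for a two-layer ReLU network, valid until a gate switches. They left smooth activations and approximate laws for more general networks open. Does a deep nonlinear network that learns features have a closed macroscopic description whose size does not grow with its width? If it does, how many variables does a given accuracy cost?

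Several reductions are known. Order-parameter and mean-field theories describe limits of large input dimension or width~\cite{SaadSolla,Mei,NguyenPham,YangHu,Bordelon}; the wide limits generally have infinite-dimensional states. The neural tangent kernel~\cite{Jacot} and its hierarchy of corrections~\cite{HuangYau,Dyer} give finite systems near the lazy regime. Exact reductions exist for models with special algebraic structure~\cite{Marcotte,NQF}. The closest approximate result is that of Wang \emph{et al.}~\cite{WangLuo}. Under an analyticity assumption, they compress one hidden layer to polylogarithmic width while preserving its training, and they pose the scaling for deep networks as an open question. A sequel compresses the function computed by a deep network, but not its training~\cite{WangWang}. In control theory, bilinear systems are known to approximate nonlinear input--output maps~\cite{Krener,Sussmann,Fliess,Redmann}. Those results are qualitative or rest on Taylor truncation, which in general converges only for short times and then costs a power of $1/\eps$ in dimension.

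This letter treats the three requirements of Ref.~\cite{Source} at finite accuracy. (i) \emph{Closure}: one bilinear equation serves all networks and all schedules. (ii) \emph{Sufficiency}: no essentially smaller state determines the future of a deep network, whatever equation it is given. (iii) \emph{Coarse-graining}: the resulting dimension law has a leading exponent that depends on nothing but the number of data sources.

\emph{Controlled training and macroscopic states.---}
Take $L$ hidden layers of width $m$, with
\begin{equation}
v^1=W^1x+b^1,\qquad v^l=W^l\sigma(v^{l-1})+b^l,\qquad
f_{\thv}(x)=\frac1m\,a\cdot\sigma(v^L).
\label{eq:net}
\end{equation}
All $P$ parameters are trained. The mobility $\mathbf M$ equals $m$ on $a,b^l,W^1$ and $1$ on $W^2,\dots,W^L$. This is the feature-learning scaling, and for $L=1$ it is the convention of Ref.~\cite{Source}. Let $\|\thv\|$ be the largest of $\|a\|_\infty$, the $\|b^l\|_\infty$, the Euclidean norms of the rows of $W^1$, and the absolute row and column sums of $W^2,\dots,W^L$. Put $\Theta_{m,B}=\{\|\thv\|\le B\}$. These sets contain the dense mean-field networks, whose hidden weights are $O(1/m)$~\cite{NguyenPham}, as well as networks with identity or bounded-degree sparse layers. No randomness of the weights is assumed.

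A \emph{source} is a probability distribution of pairs $(x,y)$ with $|x|<1$ and $|y|\le1$. It may be one sample or a whole data set. Source $j$ has loss $\mathcal L_j=\frac12\EE_j(f_{\thv}(x)-y)^2$ and vector field $\Fv_j=-\mathbf M\nabla\mathcal L_j$. The training law is
\begin{equation}
\dot\thv=\sum_{j=1}^N\alpha_j(t)\Fv_j(\thv),\qquad \sum_j|\alpha_j(t)|\le1.
\label{eq:train}
\end{equation}
The measurable \emph{schedule} $\alpha$ describes the learning rate, the data mixture and the order of presentation. Given a set $\Theta\subset\RR^P$ and a horizon $T$, a \emph{run} is a solution on an interval $[0,t]$, $t\le T$, that stays in $\Theta$. For the network~\eqref{eq:net} we always take $\Theta=\Theta_{m,B}$.

Let $h$ be an observable. A state $\Pi$ defined on $\Theta_0\subset\Theta$ is \emph{$\eps$-sufficient} if
\begin{equation}
\Pi(\thv(0))=\Pi(\thv'(0))\quad\Longrightarrow\quad
\|h(\thv(t))-h(\thv'(t))\|_\infty\le2\eps
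\label{eq:suff}
\end{equation}
for any two runs that start in $\Theta_0$ and share a schedule. This is the fiber condition of Ref.~\cite{Source} with a tolerance. Every method that predicts $h$ to accuracy $\eps$ from $\Pi$ and $\alpha$ requires it. The state is recorded before the schedule is chosen. Throughout, we write
\[
\kappa(\eps):=\frac{\ln(1/\eps)}{\ln\ln(1/\eps)} .
\]

\emph{Universal closure.---}
The first theorem does not refer to an architecture. For any norm on $\CC^P$, let $\Theta^\rho$ be the open complex $\rho$-neighborhood of $\Theta$. The only hypothesis is
\begin{equation}
\Fv_j\text{ and }h\text{ are holomorphic on }\Theta^\rho,\text{ real at real points, and }
\|\Fv_j\|,|h|\le\Lambda\text{ on }\Theta^\rho.
\label{eq:H}
\end{equation}

\begin{theorem}[Universal closure]\label{thm:closure}
Fix $N\ge2$ and $T,\rho,\Lambda>0$. For each small $\eps$ there are an integer
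\[
r\le N^{(1+o(1))\kappa(\eps)},
\]
real $r\times r$ matrices $\mathbf A_0,\dots,\mathbf A_N$ and a row vector $\mathbf R$, all depending only on $N,T,\rho,\Lambda,\eps$, with the following property. For every $P$, every norm, every $\Theta\subset\RR^P$, and all $\Fv_j$ and scalar $h$ satisfying~\eqref{eq:H}, there is a continuous $\Pi:\Theta\to\RR^r$ such that the solution of
\begin{equation}
\dot\zv=\Big(\mathbf A_0+\sum_{j=1}^N\alpha_j(t)\mathbf A_j\Big)\zv,\qquad \zv(0)=\Pi(\thv(0)),
\label{eq:law}
\end{equation}
satisfies $|\mathbf R\zv(t)-h(\thv(t))|\le\eps$ along every run.
\end{theorem}

All three theorems are proved in the Appendix, where Eq.~\eqref{eq:explicit} gives the matrices explicitly. Like the five-moment equation, Eq.~\eqref{eq:law} is linear in the state and affine in the forces. The architecture, the activation and the data enter only through $\zv(0)$. Several observables are handled by several copies of the equation. The state contains a clock, so $\zv(t)$ need not equal $\Pi(\thv(t))$. The two give the same predictions, within $2\eps$, for every continuation of the run.

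The network~\eqref{eq:net} satisfies~\eqref{eq:H} whenever $\sigma$ is real-analytic on $\RR$, as are tanh, softplus, GELU and SiLU. To see this, put $\delta^L=a\odot\sigma'(v^L)$ and $\delta^l=\sigma'(v^l)\odot(W^{l+1})^{\top}\delta^{l+1}$. The components of $\mathbf M\nabla f_{\thv}(x)$ along $a$, $b^l$, $W^1$ and $W^l$ ($l\ge2$) are
\begin{equation}
\sigma(v^L),\qquad \delta^l,\qquad \delta^1x^{\top},\qquad m^{-1}\delta^l\sigma(v^{l-1})^{\top}.
\label{eq:grad}
\end{equation}
On $\Theta_{m,B}$, the row sums confine all preactivations to a fixed compact interval. By induction on $l$, a complex perturbation of small norm $\rho$ moves each of them by at most $C\rho$, so they remain where $\sigma$ and $\sigma'$ are holomorphic and bounded. The column sums then bound each $\|\delta^l\|_\infty$, and hence the norm of~\eqref{eq:grad}. Thus~\eqref{eq:H} holds with $\rho,\Lambda$ depending only on $\sigma,L,B$. The observable may be an output, a training or test loss, or, by Cauchy's estimate, an entry $\nabla f(x)\cdot\mathbf M\nabla f(x')$ of the learning operator.

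If $\sigma$ and $\sigma'$ are bounded, bounded initial weights are enough. Indeed $\|\dot a\|_\infty\le C(1+\|a\|_\infty)$, and~\eqref{eq:grad} then bounds layers $L,L-1,\dots,1$ in turn. Every schedule therefore gives a run, for a value of $B$ independent of $m$.

Two consequences follow. First, Eq.~\eqref{eq:law} yields an autonomous law for full-batch training. Let $u_j=f_{\thv}(x_j)$, use the fields $-\mathbf M\nabla u_j$, and let $\hat\uv$ be the predicted outputs. For any loss $\ell(\uv)$ with Lipschitz gradient and $\|\nabla\ell\|_1\le1$, set $\alpha=\nabla\ell(\hat\uv)$. The network driven by this schedule solves the gradient flow of $\ell$ up to a defect $C\eps$. By Gr\"onwall's inequality, $\hat\uv$ follows the outputs of that flow within $C'\eps$ while the flow stays in $\Theta_{m,B/2}$. One initial macrostate serves all these losses.

Second, a sufficient state can be measured by pilot runs. All predictions lie in one space of functions of $(t,\alpha)$, of dimension at most $r$. Choose evaluation points at which the absolute determinant of a basis is at least half its supremum. By Cramer's rule, the associated interpolation coefficients are bounded by $2$. So if every schedule gives a run, the outcomes of at most $r$ fixed schedules determine the outcome of every other one, by a universal linear formula with error $(1+2r)\eps=\eps^{1-o(1)}$.

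\emph{State sufficiency.---}
The size of $r$ has a simple interpretation. A schedule that visits $k$ samples in succession can detect their order with a signal of size about $1/k!$. There are $N^k$ orders, and $k!\approx1/\eps$ means $k\approx\kappa(\eps)$. The next theorem shows that a deep network can store independent responses for nearly this many orders.

\begin{theorem}[Size of a sufficient state]\label{thm:lower}
Fix $N,L\ge2$, $B,T>0$ and a real-analytic nonpolynomial $\sigma$. Let the sources be single samples $(x_j,y_j)$ with distinct $x_j$ and nonzero $y_j$, and let $h=\uv$ be the vector of training outputs. There are $c>0$ and $m_0(\eps)=\eps^{-o(1)}$ such that the following hold for small $\eps$ and all $m\ge m_0(\eps)$.

\emph{(a)} A continuous $\eps$-sufficient state $\Pi:\Theta_{m,B/2}\to\RR^r$ has $r\ge N^{(1-o(1))\kappa(\eps)}$.

\emph{(b)} If $\Pi$ is required only on the dense mean-field networks in $\Theta_{m,B/2}$, those with $|W^l_{ii'}|\le B/(2m)$ for $l\ge2$, then still $r\ge e^{c\kappa(\eps)}$.

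Both bounds also hold for arbitrary, possibly discontinuous, states with values in $\{0,1\}^r$. They hold even if~\eqref{eq:suff} is required only for schedules that train on one sample at a time.
\end{theorem}

The theorem assumes no reduced equation, so nonlinear laws and laws with memory cannot evade it. The bound on bits also covers compression into a narrow network chosen independently of the schedule, as in Ref.~\cite{WangLuo}. Suppose such a surrogate has polylogarithmically many parameters. If their sizes, and the Lipschitz constant of its predictions in them, are at most $\exp(\mathrm{polylog}(1/\eps))$, then rounding gives a sufficient state with polylogarithmically many bits. Part (b) excludes this already for two hidden layers.

\emph{The coarse-graining law.---}
Let $r_m(\eps)$ be the least dimension of a continuous $\eps$-sufficient state for the training outputs on $\Theta_{m,B}$.

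\begin{theorem}[Dimension of coarse-graining]\label{thm:law}
\emph{(a) Deep networks.} Under the hypotheses of Theorem~\ref{thm:lower}, uniformly in $m\ge m_0(\eps)$,
\begin{equation}
\ln r_m(\eps)=(1+o(1))\,\ln N\;\frac{\ln(1/\eps)}{\ln\ln(1/\eps)} .
\label{eq:main}
\end{equation}
The closed law~\eqref{eq:law} attains this rate. In particular, for fixed $A>0$ and $m\to\infty$,
\[
r_m(P^{-A})=P^{(A\ln N+o(1))/\ln\ln P}.
\]

\emph{(b) One hidden layer.} For $L=1$, $\sigma=\tanh$ and $N$ samples, $r_m(\eps)\le C\ln^{N+1}(1/\eps)$ for all $m$ and small $\eps$.

\emph{(c) Gate crossings.} For $L=1$, ReLU with $\sigma'(0)=0$, and the single sample $(0,-1)$, one has $r_m(\eps)\ge c\,\eps^{-1/2}$ for small $\eps$ and $m\ge\eps^{-1/2}$. The constant schedule alone forces this.
\end{theorem}

The depth, activation, weight bound and horizon affect only the $o(1)$ term in~\eqref{eq:main}. The accuracy $P^{-A}$ can lie far below the $m^{-1/2}$ fluctuations around a mean-field limit, so the macrostate follows the individual finite network. Part (b) is the moment-matching mechanism of Ref.~\cite{WangLuo}, included to show that the jump occurs at the second hidden layer. Part (c) shows that Theorem~\ref{thm:closure} needs its regularity hypothesis. ReLU closes exactly between gate events, but across them it is asymptotically more costly than any analytic activation.

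\emph{Conclusions.---}
Deep feature-learning networks with analytic activations have closed macroscopic laws of width-independent size, valid for all schedules at once. The optimal size grows more slowly than every power of $1/\eps$ and faster than every power of $\ln(1/\eps)$. The law is asymptotic: $N,T,B,L$ are fixed as $\eps\to0$, and the constants in our construction are too large for practical use. The lower bounds concern the worst initial weights, and for the dense subclass we determine $\ln r$ only up to a constant factor. Hidden matrices with Gaussian entries of variance $1/m$ have absolute row sums of order $\sqrt m$ and are not covered uniformly in width. Whether they obey a similar law remains open.

\appendix
\section{Appendix: Proofs of Theorems 1--3}

\subsection{Proof of Theorem 1}
\begin{proof}
We compose Chen--Fliess expansions~\cite{Chen,Fliess} over short windows, approximate the composition by a sparse polynomial using holomorphy, in the spirit of Ref.~\cite{CohenDeVore}, and evaluate the polynomial by a linear equation. Constants depend only on $N,T,\rho,\Lambda$. Let $k$ be a large integer and put
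\[
J=\lceil k/\ln^2k\rceil,\qquad \tau=4T/J .
\]

\emph{Step 1: one window.}
Write $D_j\varphi=D\varphi\,\Fv_j$. For a word $w=w_1\cdots w_n$ in the letters $1,\dots,N$, put $V_w=D_{w_1}\cdots D_{w_{n-1}}\Fv_{w_n}$. Apply Cauchy's estimate $n-1$ times, losing radius $\rho/(2n)$ each time. This gives a constant $C_0$ with $\|V_w\|\le n!\,C_0^n$ and $\|D\Fv_j\|\le C_0$ on $\Theta^{\rho/2}$. For an interval $I=[t',t'']$, let
\[
S_w(I)=\int_{t'<t_1<\dots<t_n<t''}\alpha_{w_1}(t_1)\cdots\alpha_{w_n}(t_n)\dd t_1\cdots\mathrm dt_n,
\qquad\text{so that}\qquad \sum_{|w|=n}|S_w(I)|\le\frac{|I|^n}{n!}.
\]
Iterating the integral form of~\eqref{eq:train} $n$ times along a run leaves a remainder of norm at most $(C_0|I|)^n$. Hence for $|I|\le\tau$,
\begin{equation}
\thv(t'')=\thv(t')+\sum_{|w|\ge1}S_w(I)V_w(\thv(t')).
\label{eq:CF}
\end{equation}

\emph{Step 2: composition.}
Introduce independent complex variables $s_{p,w}$ for $1\le p\le J$ and $|w|\ge1$. Write $s=(\xi,\eta)$, where $\xi$ collects the $NJ$ variables with $|w|=1$. Define
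\[
\thv_0=\thv,\qquad \thv_p=\thv_{p-1}+\sum_ws_{p,w}V_w(\thv_{p-1}),\qquad H_{\thv}(s)=h(\thv_J).
\]
Put $[\eta]_p=\sum_{|w|\ge2}|w|!\,C_0^{|w|}|s_{p,w}|$ and $[\eta]=\sum_p[\eta]_p$. Fix $c\in(0,1)$ with $e^{4NTC_0}(4NT\Lambda+2)c<\rho/8$.

Suppose that $\|\xi\|_\infty\le\tau$, that $[\eta]\le c$, and that the iterates for $(\xi,\eta)$ lie in $\Theta^{\rho/4}$. We claim that for all complex $(\xi',\eta')$ with
\begin{equation}
\|\xi'-\xi\|_\infty\le c\tau,\qquad[\eta']\le c,
\label{eq:tube}
\end{equation}
the iterates exist and stay within $\rho/8$ of those for $(\xi,\eta)$. Indeed, while the distance $d_{p-1}$ between the iterates is below $\rho/8$,
\[
d_p\le(1+NC_0\tau)d_{p-1}+Nc\tau\Lambda+[\eta]_p+[\eta']_p .
\]
Since $J\tau=4T$, the choice of $c$ closes the induction. In particular $|H_{\thv}|\le\Lambda$ on the set~\eqref{eq:tube}.

\emph{Step 3: a polynomial.}
Give $s_{p,w}$ the \emph{weight} $|w|-1$. Let $\mathcal P$ be the real span of the monomials of total weight at most $k$ and degree at most $k^4$.

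Take the grid in $[-\tau,\tau]^{NJ}$ with $k^3+1$ equally spaced values per coordinate. For a grid point $g$, let $\beta_g(\xi)$ be the corresponding tensor-product Bernstein polynomial, of degree $k^3$ in each variable. For $\thv\in\Theta$, let $d_g(\thv)$ be the largest distance from $\Theta$ of the iterates for $s=(g,0)$. If this distance reaches $\rho/4$, stop the iteration and set $d_g=\rho/4$. Then $d_g$ is continuous. Fix a continuous $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\rho/8]$ and to $0$ beyond $\rho/5$.

When $d_g<\rho/4$, Step 2 applies around $(g,0)$. Let $Q_g$ be the part of the Taylor series of $H_{\thv}$ at $(g,0)$ that has degree at most $k^2$ in $\xi-g$ and weight at most $k$. Set
\[
Q_{\thv}(s)=\sum_g\chi(d_g(\thv))\,\beta_g(\xi)\,Q_g(s).
\]
Its degree is at most $NJk^3+k^2+k\le k^4$, so $Q_{\thv}\in\mathcal P$. It depends continuously on $\thv$.

Consider a run from $\thv$ on $[0,t]$. Divide $[0,t]$ into consecutive windows $I_1,\dots,I_J$, possibly empty, and put $s_{p,w}=S_w(I_p)$. Then $Q_g(s)$ is the sum of the Taylor coefficients, of orders at most $k^2$ in $\zeta$ and at most $k$ in $\lambda$, of
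\[
\varphi_g(\zeta,\lambda)=H_{\thv}\big(g+\zeta(\xi-g),\ (\lambda^{|w|-1}s_{p,w})_{|w|\ge2}\big).
\]
For windows of any lengths, the argument lies in the set~\eqref{eq:tube} around $(g,0)$ when $|\zeta|,|\lambda|\le J^{-2}$. This is because $2T/J^2\le c\tau$ and $J\sum_{n\ge2}(C_0T)^nJ^{-2(n-1)}\le c$. Also $\sum_g|\beta_g(\xi)|\le(T/\tau)^{NJk^3}\le e^{k^4}$. Cauchy's estimate gives the crude bounds
\begin{equation}
|Q_g(s)|\le e^{Ck^2\ln k},\qquad|Q_{\thv}(s)|\le e^{2k^4}.
\label{eq:crude}
\end{equation}

Now suppose that all windows have length at most $\tau$. By~\eqref{eq:CF}, the iterates lie on the run and $H_{\thv}(s)=h(\thv(t))$. For a suitable $c_1>0$ and all $|\lambda|\le c_1J$, the rescaled $\eta$ has $[\,\cdot\,]$-norm at most
\[
J\sum_{n\ge2}(C_0\tau)^n|\lambda|^{n-1}=4TC_0\sum_{n\ge1}\Big(\frac{4TC_0|\lambda|}{J}\Big)^n\le c .
\]
If $\|g-\xi\|_\infty\le c\tau/2$, Step 2 around $(\xi,\eta)$ gives $\chi(d_g)=1$. Step 2 around $(g,0)$ then shows that $\varphi_g$ is holomorphic and bounded by $\Lambda$ for $|\zeta|<2$ and $|\lambda|<c_1J$. Hence
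\[
|Q_g(s)-h(\thv(t))|\le C\big(2^{-k^2}+(c_1J)^{-k}\big).
\]
The numbers $\beta_g(\xi)$ form a product of binomial distributions with mean $\xi$. By Hoeffding's inequality, the remaining grid points have total mass at most $2NJe^{-c^2k^3/8}$. Together with~\eqref{eq:crude}, this yields
\begin{equation}
|Q_{\thv}(s)-h(\thv(t))|\le C(c_1J)^{-k}=k^{-(1-o(1))k}.
\label{eq:good}
\end{equation}

\emph{Step 4: the closed law.}
The polynomial does not depend on the windows, so we may choose them at random. We use Erlang's method of stages. Let $\mathsf n(t)$ be a Poisson process of rate $\nu=2k^5/\tau$. For $0\le n<Jk^5$ put $p(n)=1+\lfloor n/k^5\rfloor$. Window $p$ consists of the times at which $p(\mathsf n)=p$. Its length is a sum of $k^5$ independent exponential variables and has mean $\tau/2$. By Chernoff's bound, all $J$ lengths lie in $[\tau/3,\tau]$ except with probability $2Je^{-c_2k^5}$. When they do, the windows cover $[0,T]$.

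Let $\partial_{p,j}$ be the derivation that sends $s_{p,jw}$ to $s_{p,w}$, with $s_{p,\emptyset}=1$, and annihilates all other variables. It raises neither degree nor weight, so it acts on $\mathcal P$. The macrostate is $\zv=(z_n)_{0\le n<Jk^5}$ with $z_n\in\mathcal P$. With $z_{-1}=0$, define
\begin{equation}
\dot z_n=\nu(z_{n-1}-z_n)+\sum_j\alpha_j\,\partial_{p(n),j}z_n,\qquad
\Pi(\thv)=(Q_{\thv},0,\dots,0),\qquad
\mathbf R\zv=\sum_nz_n\big|_{s=0}.
\label{eq:explicit}
\end{equation}
This has the form~\eqref{eq:law}, with matrices and readout independent of the system.

For a fixed path of $\mathsf n$, let $q$ solve $\dot q=\sum_j\alpha_j\partial_{p(\mathsf n),j}q$ with $q(0)=Q_{\thv}$. Conditioning on the last jump shows that $z_n(t)=\EE[q(t);\,\mathsf n(t)=n]$. Suppose $\mathsf n(t)<Jk^5$, and let $s(t')$ consist of the integrals $S_w$ over the windows intersected with $[t',t]$. While $t'$ lies in window $p$, we have $\mathrm ds_{p,jw}/\mathrm dt'=-\alpha_js_{p,w}$, and the other variables are constant. Thus the value of $q(t')$ at $s(t')$ does not depend on $t'$. Since $s(t)=0$,
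\[
\mathbf R\zv(t)=\EE\big[Q_{\thv}(s(0));\ \mathsf n(t)<Jk^5\big].
\]
Use~\eqref{eq:good} on the good event and~\eqref{eq:crude} outside it. The error is at most
\[
C(c_1J)^{-k}+2Je^{-c_2k^5}\big(\Lambda+e^{2k^4}\big)=k^{-(1-o(1))k}.
\]

\emph{Step 5: the dimension.}
There are at most $(k^4+1)^{NJ}=e^{O(k/\ln k)}$ admissible monomials in $\xi$. There are $JN^{n+1}$ variables of weight $n\ge1$. With $x=e^{-1/\ln k}/N\le\frac12$, the number of monomials in $\eta$ of weight at most $k$ is bounded by
\[
x^{-k}\prod_{n\ge1}(1-x^n)^{-JN^{n+1}}
\le N^k\exp\Big(\frac k{\ln k}+2JN\ln k\Big).
\]
Hence $r=Jk^5\dim\mathcal P\le N^ke^{O(k/\ln k)}$. The error is at most $\eps$ for some $k=(1+o(1))\kappa(\eps)$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
We store a tensor in the order-$k$ derivatives of the outputs and apply the Borsuk--Ulam argument for continuous widths~\cite{DHM}. The sign construction that isolates the tensor resembles the parity gadgets of Ref.~\cite{CFI}. Constants may depend on $\sigma,L,B,T$ and the data, but not on $k,m,\eps$. Norms of tensors are maximum norms. Assume $\Lambda\ge1$ and that $k$ is large.

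\emph{Step 1: a sufficient state determines high derivatives.}
For a word $w=j_0\cdots j_k$, put $\widetilde K_w=D_{j_k}\cdots D_{j_1}u_{j_0}$. We claim that if $\thv,\thv'\in\Theta_{m,B/2}$ have the same state, then
\begin{equation}
|\widetilde K_w(\thv)-\widetilde K_w(\thv')|\le E_k:=(Ck\ln^2k)^k\,\eps^{1-2/\ln k}.
\label{eq:Ek}
\end{equation}
Fix $T_0\le T$ with $\Lambda T_0<\min(\rho,B/2)$. Train on $j_k,\dots,j_1$ in turn, for times $\tau_k,\dots,\tau_1$. Let $\Delta(\tau_1,\dots,\tau_k)$ be the resulting difference in $u_{j_0}$ between the two networks. For complex times with $\sum|\tau_n|<T_0$, it is holomorphic and bounded by $2\Lambda$. For nonnegative times in this range, it is bounded by $2\eps$. The left side of~\eqref{eq:Ek} is the modulus of its coefficient of $\tau_1\cdots\tau_k$. This coefficient equals $\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\Delta_k(\mathbf 1_I)$, where $\Delta_k$ is the homogeneous part of degree $k$.

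Consider $g(\zeta)=\Delta(\zeta T_0\mathbf 1_I/k)$ on the unit disc slit along $[0,1)$. The square root maps this domain to a half-disc. So the harmonic measure of the circle at $\zeta$ is
\[
\frac2\pi\arg\frac{1+\sqrt\zeta}{1-\sqrt\zeta}\le\frac4\pi\arctan\sqrt{|\zeta|}\le2\sqrt{|\zeta|}.
\]
The maximum principle for $\ln|g|$ gives $|g|\le2\Lambda\eps^{1-2/\ln k}$ on $|\zeta|=\ln^{-2}k$. Cauchy's estimate bounds the $k$th coefficient $(T_0/k)^k\Delta_k(\mathbf 1_I)$ of $g$, and summing over $I$ proves~\eqref{eq:Ek}.

\emph{Step 2: a network built on a tree.}
Since $\sigma$ is analytic and not a polynomial, there is $b_*$ with $|b_*|<B/4$ and $\sigma^{(n)}(b_*)\ne0$ for all $n\ge0$. There are vectors $\upsilon_1,\dots,\upsilon_N$ of length at most $B/2$ for which the matrix $\varrho_{qj}=\sigma(\upsilon_q\cdot x_j+b_*)$ is invertible. Otherwise a nontrivial relation $\sum_j\lambda_j\sigma(\upsilon\cdot x_j+b_*)=0$ would hold for all small $\upsilon$. Differentiating repeatedly along a direction that separates the $x_j$ would contradict the Vandermonde determinant. Put $\varrho_{0j}=0$.

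Let $\sT$ be a rooted tree with $k+1$ vertices, called \emph{positions}, each of degree at most three. Let $\sT_i$ consist of $i$ and its descendants. An \emph{object} at position $i$ assigns to every $i'\in\sT_i$ a mark $q_{i'}\in\{0,\dots,N\}$ and a sign $\varsigma_{i'}=\pm1$. At the root we keep only the objects whose signs have product $+1$. The \emph{children} of an object are its restrictions to the subtrees of the children of $i$. The set $O_i$ of objects at $i$ has at most $(2N+2)^{|\sT_i|}$ elements.

Each object at $i$ owns a block of $n_i$ neurons in every layer $l\ge2$. In layer $1$ it owns two such blocks, its \emph{link} block and its \emph{mark} block. All blocks are disjoint. Every nonzero entry of $W^2,\dots,W^L$ has the same value $\omega$, and we put $\gamma_i=\omega n_i$. The parameters of an object at $i$ are as follows.
\begin{itemize}
\item Link neurons have zero input weights and bias $b_*$. If $q_i\ne0$, mark neurons have input weights $\upsilon_{q_i}$ and bias $b_*$.
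\item Its neurons in layer $2$ receive from its link block, from the link blocks of its children, and from its mark block if $q_i\ne0$. Their bias is $b_*$ minus the constant input from the link blocks. Their preactivation at $x_j$ is thus $b_*+\gamma_i\varrho_{q_ij}$.
\item Its neurons in layer $l\ge3$ have bias $b_*$ and receive from its block in layer $l-1$.
\item Its output weights are $\varsigma_it_i$. At the root they are multiplied by a number $c_{\bm q}\in[-1,1]$ that depends only on the list $\bm q$ of all marks.
\end{itemize}
All other parameters are zero. We treat the $t_i$ as variables for the moment, and write $\thv_c$ for the network with all $t_i=B/2$.

Assume $m\ge4(k+1)(2N+2)^{k+1}$. For a small constant $\gamma_0$ we use two choices:
\begin{align*}
\text{(a)}\quad&\sT\text{ is a path rooted at one end},& n_i&=\Big\lfloor\frac m{2(k+1)(2N+2)^{k+1}}\Big\rfloor,&\omega&=\gamma_0/n_i;\\
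\text{(b)}\quad&\sT\text{ has depth }O(\ln k),& n_i&=\Big\lfloor\frac m{2(k+1)|O_i|}\Big\rfloor,&\omega&=\gamma_0/m.
\end{align*}
The blocks fit into width $m$, and $\gamma_i\le\gamma_0$. Row sums are at most $5\gamma_0$. In (a) an object has at most $2N+2$ parents, so column sums are at most $(2N+3)\gamma_0$. In (b) they are at most $\gamma_0$. For small $\gamma_0$, therefore, $\thv_c$ belongs to the class in the corresponding part of the theorem.

\emph{Step 3: the derivatives of this network.}
Define $K_w$ like $\widetilde K_w$, with $\mathbf M\nabla u_j$ in place of $\Fv_j$. These are the kernels of the neural tangent hierarchy~\cite{HuangYau}. By the Leibniz rule, $K_{j_0\cdots j_k}$ is a sum of tree diagrams on the vertices $0,\dots,k$, in which each $n\ge1$ is joined to exactly one earlier vertex. Vertex $n$ carries $u_{j_n}$. Each edge carries a parameter, is weighted by its mobility, and differentiates both endpoints with respect to it. Since $u_j$ is linear in $a$, any $K_w$ is a polynomial of degree at most $|w|$ in the $t_i$.

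Reversing the signs at two positions permutes the objects. So negating two of the $t_i$ merely permutes neurons, and leaves every $K_w$ unchanged. In each monomial, the $k+1$ exponents are therefore all even or all odd. Replacing $c$ by $-c$ amounts to negating $t_{\rm root}$. Three facts follow. The outputs $u_j$ vanish. The kernels with $|w|\le k$ agree at $\thv_c$ and $\thv_{-c}$. For $|w|=k+1$, their difference is twice the term proportional to $\prod_it_i$.

We compute that term. It has maximal degree, so no edge carries an output weight. Write $u_j=\sum_oa_o\phi^o_j$, where $a_o$ is the output weight of object $o$ and $\phi_j^o$ is $m^{-1}$ times the sum of its last-layer activations at $x_j$. Each vertex $n$ then selects an object at some position $\pi_n$, and $n\mapsto\pi_n$ must be a bijection onto $\sT$.

In a nonzero diagram, every edge carries a first-layer parameter. Otherwise take an edge that carries a bias or incoming weight of a neuron in layer $l\ge2$, with $l$ maximal. The higher layers are not differentiated, so they can be fixed at their values. Then $\phi^o$ depends on layer $l$ only through the neurons of $o$. The objects at both ends of the edge would have to own the same neuron, which is impossible.

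With layers $2,\dots,L$ fixed, $\phi_j^o=(n_i/m)\psi_i(v)$, where $v$ is the common second-layer preactivation of $o$. Here $\psi_i=\sigma$ if $L=2$, and each further layer replaces $\psi_i$ by $\sigma(b_*+\gamma_i\psi_i)$. Objects at different positions depend on a common first-layer neuron only if one is a child of the other, and the neuron then lies in the link block of the child. Hence $\pi$ maps the diagram isomorphically onto $\sT$, and all selected objects are restrictions of one root object. The admissible $\pi$ are exactly the \emph{connected orderings}: those for which every set $\{\pi_0,\dots,\pi_n\}$ is connected.

An edge whose child is at $i$, and whose ends carry letters $j,j'$, contributes $n_im\omega^2\sigma'(b_*)^2\Gamma_{jj'}$, where $\Gamma_{jj'}=1+x_j\cdot x_{j'}>0$. Distinct edges at a vertex use distinct link blocks. So a vertex at $i$ with letter $j$ contributes $(n_i/m)G_i(q_i,j)$, where
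\[
G_i(q,j)=\psi_i^{(\deg i)}(b_*+\gamma_i\varrho_{qj}).
\]
For each $\bm q$ there are $2^k$ root objects, all with sign product $+1$.

A \emph{coloring} is a map $\bm j:\sT\to\{1,\dots,N\}$. Let $w^\pi$ be the coloring that gives $\pi_n$ the letter $j_n$. For a real function $\sS$ on colorings, put $(\cW\sS)(w)=\sum_\pi\sS(w^\pi)$, summed over connected orderings. We have shown that
\begin{gather*}
K_w(\thv_c)-K_w(\thv_{-c})=B^{k+1}\frac{n_{\rm root}}m\prod_{i\ne{\rm root}}\big(\gamma_i\sigma'(b_*)\big)^2\;(\cW\sS_c)(w),\\
\sS_c(\bm j)=\prod_{\text{edges }ii'}\Gamma_{\bm j(i)\bm j(i')}\ \sum_{\bm q}c_{\bm q}\prod_iG_i(q_i,\bm j(i)).
\end{gather*}

The tensor $\sS_c$ can be prescribed. By the chain rule, $\gamma_i^{2-L}\psi_i'(v)$ is analytic in $(\gamma_i,v)$ and equals $\sigma'(b_*)^{L-2}\sigma'(v)$ at $\gamma_i=0$. Therefore, as $\gamma_i\to0$,
\[
\gamma_i^{1-L}\big[G_i(q,j)-G_i(0,j)\big]\longrightarrow\sigma'(b_*)^{L-2}\sigma^{(1+\deg i)}(b_*)\,\varrho_{qj},
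\]
which is an invertible $N\times N$ matrix. For small $\gamma_0$, the map $\RR^{N+1}\to\RR^N$ defined by $G_i$ thus has a right inverse of norm at most $C\gamma_i^{1-L}$. Take the tensor product of these inverses, divide by the factors $\Gamma$, and rescale. This gives a linear map $\sS\mapsto c(\sS)$ with $\|c(\sS)\|\le\|\sS\|$ and $\sS_{c(\sS)}=\sS\prod_i(\gamma_i^{L-1}/C)$. Write $\thv(\sS)=\thv_{c(\sS)}$.

Finally, $\Fv_j=(y_j-u_j)\mathbf M\nabla u_j$. Hence $\widetilde K_w$ equals $\prod_{n\ge1}(y_{j_n}-u_{j_n})K_w$ plus a polynomial in kernels of length at most $k$. For $\|\sS\|\le1$ we obtain
\begin{equation}
\max_w|\widetilde K_w(\thv(\sS))-\widetilde K_w(\thv(-\sS))|\ge\mu\|\cW\sS\|,\qquad
\mu=\frac{n_{\rm root}}m\prod_i\frac{\gamma_i^{L+1}}{C},
\label{eq:signal}
\end{equation}
and the difference on the left is linear in $\sS$. In case (a), $\mu\ge C^{-k}$. In case (b), $\ln(1/\gamma_i)\le C(\ln k+|\sT_i|)$ and $\sum_i|\sT_i|=O(k\ln k)$, so $\mu\ge e^{-Ck\ln k}$.

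\emph{Step 4: a criterion.}
Let $\mathcal E$ be a space of tensors on which $\|\cW\sS\|\ge\iota\|\sS\|$. Then
\begin{equation}
\mu\iota>4E_k\quad\Longrightarrow\quad r\ge\tfrac12\dim\mathcal E .
\label{eq:crit}
\end{equation}
Suppose first that $\Pi$ is continuous and $r<\dim\mathcal E$. The Borsuk--Ulam theorem gives $\sS\in\mathcal E$ with $\|\sS\|=1$ and $\Pi(\thv(\sS))=\Pi(\thv(-\sS))$. This contradicts~\eqref{eq:Ek} and~\eqref{eq:signal}. Now let $\Pi$ take values in $\{0,1\}^r$. By comparing volumes, the unit ball of $\mathcal E$ contains $2^{\dim\mathcal E}$ points at mutual distance at least $\frac12$. If $2r<\dim\mathcal E$, two of them share the pair of states $\big(\Pi(\thv(\sS)),\Pi(\thv(-\sS))\big)$. Linearity then gives $\mu\iota/2\le2E_k$, again a contradiction.

\emph{Step 5: part (a).}
Read colorings of the path as words, and tensors as noncommutative polynomials in the letters. A connected ordering extends an interval to the left or to the right at each step. With $\mathsf L$ and $\mathsf R$ denoting left and right multiplication, this means
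\[
(\cW\sS)(j_0\cdots j_k)=\big\langle\sS,\ (\mathsf L_{j_k}+\mathsf R_{j_k})\cdots(\mathsf L_{j_1}+\mathsf R_{j_1})\,j_0\big\rangle,
\]
where the words are orthonormal. Left and right multiplications commute, and $[\mathsf R_Y,\mathsf R_{Y'}]=-\mathsf R_{[Y,Y']}$. By induction, the substitution $j\mapsto\mathsf L_j+\mathsf R_j$ sends a homogeneous Lie polynomial $Y$ of degree $k$ to $\mathsf L_Y+(-1)^{k-1}\mathsf R_Y$.

Take $k$ odd, write $\mathtt 1$ for the first letter, and let $\mathcal E$ consist of the tensors $\sS=Y\mathtt 1+\mathtt 1Y$ for such $Y$. Then
\[
\sum_{j_1,\dots,j_k}Y(j_k\cdots j_1)\,(\cW\sS)(\mathtt 1j_1\cdots j_k)=\langle\sS,\sS\rangle\ge\|\sS\|^2 .
\]
We also have $\|Y\|\le k\|\sS\|$. Indeed, $Y(w)=\sS(w\mathtt 1)$ if $w$ does not begin with $\mathtt 1$, and $Y(\mathtt 1w')=\sS(\mathtt 1w'\mathtt 1)-Y(w'\mathtt 1)$. This recursion ends within $k$ terms, except for the word $\mathtt 1^k$, where $2Y(\mathtt 1^k)=\sS(\mathtt 1^{k+1})$. So we may take $\iota=1/(kN^k)$. Moreover $\dim\mathcal E$ is the dimension of the space of Lie polynomials of degree $k$, which is $(1+o(1))N^k/k$ by Witt's formula~\cite{Reutenauer}.

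Fix $\delta\in(0,1)$ and take odd $k\sim(1-\delta)\kappa(\eps)$. Then $\mu\iota\ge\eps^{o(1)}$ and $E_k=\eps^{\delta+o(1)}$. Criterion~\eqref{eq:crit} gives $r\ge N^{(1-\delta-o(1))\kappa(\eps)}$. As $\delta$ is arbitrary, part (a) follows.

\emph{Step 6: part (b).}
Take a complete binary tree with $2^H$ leaves, $H\ge1$, and replace each leaf by a path of six vertices, called a \emph{strand}. This is the \emph{main tree}. Its other vertices are \emph{branch vertices}; one at height $d\ge1$ lies above $2^d$ strands. Join its top to the top of a second complete binary tree with $2^{H+2}-1$ vertices, the \emph{ballast}, and root $\sT$ at the top of the ballast. Then $k+1=11\cdot2^H-2$ and the depth is $O(\ln k)$.

Color the ballast $2$ and the branch vertices $1$. Color each strand, starting from its free end, by $221211$ or $222111$. Both patterns are balanced, and each proper nonempty prefix has more twos than ones. Call two such colorings equivalent if they differ by an automorphism of the rooted main tree. The number of classes obeys $A_0=2$ and $A_{H+1}=A_H(A_H+1)/2$. Since $A_1=3$ and $A_{H+1}/2\ge(A_H/2)^2$, we get $A_H\ge(3/2)^{2^{H-1}}\ge e^{c'k}$.

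A connected ordering, read backward, removes vertices one at a time while keeping the remainder connected. For one of our colorings $\bm j$, remove the main tree and then the ballast, each in postorder (left subtree, right subtree, parent). Let $w_{\bm j}$ be the reversed list of colors removed. We claim that if $w_{\bm j}^\pi$ is another of our colorings, then it is equivalent to $\bm j$.

For $1\le n\le2^H$, let checkpoint $n$ be the moment at which the postorder is about to begin strand $n+1$, or the ballast if $n=2^H$. The letters read by then consist of $3n$ twos and $3n+\sum_{d\ge1}\lfloor n/2^d\rfloor$ ones. Consider the vertices that $\pi$ has removed at the same moment. The ballast has more than $3n$ vertices, so part of it remains. By connectedness, a vertex of the main tree has been removed only if all its descendants have. Let $n'$ strands be completely removed. Counting twos gives $n'\le n$, and at most $\lfloor n'/2^d\rfloor$ branch vertices of height $d$ are removed. A partial strand or a ballast vertex strictly lowers the excess of ones over twos. The required excess therefore forces the following: no partial strand or ballast vertex is removed, $n'=n$, and exactly $\lfloor n/2^d\rfloor$ vertices are removed at each height $d$.

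Thus $\pi$ removes the strands one at a time. Taking $n$ to be successive multiples of $2^d$ shows that each successive group of $2^d$ strands lies below one branch vertex of height $d$. So the order of the strands differs from the left-to-right order by an automorphism. After checkpoint $n-1$, no branch vertex can be removed until the next strand is complete. That strand therefore receives the next six letters, which are the pattern of the $n$th strand of $\bm j$. This proves the claim.

Let $\mathcal E$ consist of the tensors supported on one chosen representative of each class. For a representative $\bm j$, the claim shows that $(\cW\sS)(w_{\bm j})$ is a positive integer multiple of $\sS(\bm j)$. So we may take $\iota=1$. Since $\mu\ge e^{-Ck\ln k}$, criterion~\eqref{eq:crit} applies to all large $k\le c''\kappa(\eps)$ of the above form. The largest such $k$ is comparable to $\kappa(\eps)$, which proves (b).

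In both parts $k=O(\kappa(\eps))$, so the width required in Step 2 is $e^{O(\kappa(\eps))}=\eps^{-o(1)}$.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
(a) Hypothesis~\eqref{eq:H} was verified in the main text. Applying Theorem~\ref{thm:closure} to each of the $N$ outputs gives a closed law, and hence an $\eps$-sufficient state, of dimension at most $N^{(1+o(1))\kappa(\eps)}$. Theorem~\ref{thm:lower}(a) gives the lower bound. For fixed $L\ge2$ and fixed data, $P\asymp m^2$. Hence $m\ge m_0(P^{-A})$ for large $m$, and the last formula follows.

(b) A neuron is described by $(a,v_1,\dots,v_N)$, where $v_j$ is its preactivation at $x_j$. This vector starts in the cube $[-2B,2B]^{N+1}$ and obeys
\[
\dot a=\sum_je_j\sigma(v_j),\qquad \dot v_i=a\sum_je_j\Gamma_{ij}\sigma'(v_j),\qquad e_j=\alpha_j(y_j-u_j).
\]
Along a run, $\|e\|_1\le1+B$. For prescribed forces with this bound, real solutions from the cube are uniformly bounded on $[0,T]$. By Gr\"onwall's inequality, $a(t)\sigma(v_j(t))$ is then holomorphic and uniformly bounded in the initial vector on a fixed complex neighborhood of the cube. Truncating its Chebyshev expansion at degree $n$ in each variable causes an error of at most $Ce^{-cn}$. On the real cube it is also Lipschitz in $e\in L^1[0,t]$. So two networks whose empirical moments agree up to degree $n$ in each variable satisfy
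\[
\|\uv(t)-\uv'(t)\|_\infty\le Ce^{-cn}+C\int_0^t\|\uv(s)-\uv'(s)\|_\infty\dd s .
\]
By Gr\"onwall's inequality, these $(n+1)^{N+1}$ moments are $\eps$-sufficient for some $n=O(\ln(1/\eps))$.

(c) Take $n\le m$ groups of $\lfloor m/n\rfloor$ identical neurons, and set the remaining parameters to zero. Let $\delta=\min(T,1)/(2n)$ and $p_i=2(i-1)\delta$. Group $i$ starts at $(a,b)=\frac B2(\cosh s_i,\sinh s_i)$, where $s_i\in[p_i+\delta/4,\,p_i+3\delta/4]$. With $\alpha=1$, use the time $s=\int(1+u)\dd t$. An active neuron obeys $a'=-b$ and $b'=-a$, so group $i$ switches off at $s=s_i$ and then stays fixed. Hence
\[
u(s)=\frac{B^2\lfloor m/n\rfloor}{8m}\sum_i\sinh\big(2(s_i-s)_+\big).
\]
The following difference annihilates $e^{\pm2s}$, so it isolates one group:
\[
u(p_i)-2\cosh(2\delta)\,u(p_i+\delta)+u(p_i+2\delta)=\frac{B^2\lfloor m/n\rfloor}{8m}\sinh\big(2(s_i-p_i)\big).
\]
Since $u\ge0$, all these values of $s$ are reached by time $T$. If two such networks have the same state, their outputs agree within $2\eps$ and their clocks $s(t)$ agree within $2T\eps$. As $u(s)$ is uniformly Lipschitz, the two functions $u(s)$ agree within $C\eps$. The identity then gives $|s_i-s_i'|\le Cn\eps$ for all $i$. If $r<n$, the Borsuk--Ulam theorem on the boundary of the cube of parameters $(s_i)$ gives such a pair with $|s_i-s_i'|=\delta/2$ for some $i$. This is impossible for $n=\lceil c\,\eps^{-1/2}\rceil$ with $c$ and $\eps$ small.
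\end{proof}

\end{document}
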